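# A short proof of the learning foundation for equilibrium in misspecified Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esponda and Pouzo (2021) study an optimizing Bayesian agent in a finite Markov decision process. She has a full-support prior over a regular, possibly misspecified, family of models. They show that, under weak identification, any limit reached by state-action frequencies with positive probability is a Berk-Nash equilibrium in three cases: the problem is subjectively static; it is identified; or intended behavior also converges and every state has positive frequency. I give one short, self-contained proof for all three cases. It rests on an elementary likelihood inequality and on the fact that the relevant limiting beliefs minimize the agent's value among best-fitting beliefs. The likelihood argument also yields their existence theorem. An example shows that convergence of intended behavior cannot be dropped in the third case, which answers a question they left open.

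## 1 Introduction

Berk (1966) showed that a Bayesian with a wrong model comes to believe in the parameter values that best fit the data. Esponda and Pouzo (2016) built an equilibrium concept on this fact for agents whose actions generate their data. Esponda and Pouzo (2021, henceforth EP) extended it to Markov decision processes. Their main result, stated as Theorems 2 and 3, gives conditions under which a steady state of learning is a Berk-Nash equilibrium. The purpose of this paper is to prove that result more simply, under the same assumptions.

Two things have to be shown. First, beliefs concentrate on the best-fitting models. This is delicate because a model may assign probability zero to a feasible transition, so log-likelihoods are unbounded. Second, all actions with positive long-run frequency are optimal for a *single* belief that is held *fixed*. This is delicate because the agent's beliefs need not converge, and because she takes future learning into account.

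For the first step, EP establish continuity properties of the Kullback-Leibler divergence. They then prove a uniform one-sided law of large numbers for log-likelihood ratios, splitting the parameter space to control small probabilities. I work with the geometric mean of the likelihood, which is bounded and continuous even where probabilities vanish. One monotonicity inequality then supplies the required uniformity (Lemma 1).

For the second step, EP give a different argument in each of their three cases. The subjectively static case, for instance, uses convexity of the value function, the martingale property of beliefs, and a further comparison that replaces several beliefs by one. I use a single observation. Suppose that, at some best-fitting belief, the agent has in every state an optimal action that cannot distinguish among best-fitting models. Then this belief *minimizes* her value over all best-fitting beliefs, in every state at once (Lemma 2). Because it is a minimizer, updating can only help her, so freezing the belief makes no deviation more attractive. Because all minimizers have the same value, any one such belief supports all the long-run actions.

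Several ingredients come from earlier work. Comparing the numerator and denominator of Bayes' formula is the classical approach to concentration, followed by Berk and by EP, who also use Fatou's lemma for the denominator. Diaconis and Freedman (1990) and Fudenberg, Lanzani, and Strack (2023) bound the posterior path by path in terms of empirical frequencies. The latter allow for misspecification and Markov models, and Lemma 1 is a qualitative statement of this kind. Taking one limiting belief for each state-action pair is EP's device. So is the idea that an agent can keep following an uninformative strategy after her belief changes, which they use for their Theorem 3. My contribution is to turn that idea into a minimum principle that covers every case.

I also derive EP's existence theorem from Lemma 1 and Brouwer's theorem, using logit responses as in McKelvey and Palfrey (1995). Zhu and Han (2026) use such responses to compute Berk-Nash equilibria. Anderson, Duanmu, Ghosh, and Khan (2023) extend EP's theory to infinite spaces, which I do not consider.

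Sections 2 and 3 recall the framework. Section 4 presents the main theorem and the example. The lemmas and theorems are proved in the Appendix.

## 2 Markov decision processes

**Definition 1.** A *Markov decision process* (MDP) consists of finite nonempty sets $S$ of states and $X$ of actions, an initial distribution $q_0\in\Delta(S)$, a transition function $Q:S\times X\to\Delta(S)$, a payoff $\pi:S\times X\times S\to\mathbb R$, and a discount factor $\delta\in[0,1)$.

At date $t$ the agent sees $s_t$ and picks $x_t$. The state moves to $s_{t+1}\sim Q(\cdot\mid s_t,x_t)$ and she earns $\pi(s_t,x_t,s_{t+1})$. By the contraction mapping theorem, exactly one function $V$ solves

$$V(s)=\max_{x\in X}\sum_{s'}Q(s'\mid s,x)\{\pi(s,x,s')+\delta V(s')\}.\tag{1}$$

An action attaining the maximum is *optimal given $s$ in* MDP($Q$). As a uniform limit of value iterates, $V$ is continuous in $Q$.

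For a transition $z=(s,x,s')$, write $Q(z)=Q(s'\mid s,x)$. Let $Z=\{z:Q(z)>0\}$ be the set of feasible transitions.

## 3 Subjective Markov decision processes

Definitions 2–4 are those of EP.

### 3.1 Setup

**Definition 2.** A *subjective Markov decision process* (SMDP) is an MDP together with a nonempty family $\{Q_\theta:\theta\in\Theta\}$ of transition functions. It is *regular* if $\Theta$ is a compact subset of a Euclidean space, $\theta\mapsto Q_\theta$ is continuous, and

$$\Theta^\circ=\{\theta:Q_\theta(z)>0\text{ for all }z\in Z\}$$

is dense in $\Theta$. It is *subjectively static* if neither $\pi$ nor any $Q_\theta$ depends on the current state.

In a regular SMDP, $\Theta^\circ$ is open in $\Theta$. The set of beliefs $\Delta(\Theta)$ carries the weak topology, in which it is compact and metrizable.

For a belief $\mu$, let $\bar Q_\mu=\int Q_\theta\,\mu(d\theta)$. For $v:S\to\mathbb R$, let

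$$J_\mu v(s,x)=\sum_{s'}\bar Q_\mu(s'\mid s,x)\{\pi(s,x,s')+\delta v(s')\}.$$

The value function $V_\mu$ of MDP($\bar Q_\mu$) is thus the unique solution of $v(s)=\max_xJ_\mu v(s,x)$.

### 3.2 Equilibrium

For $m\in\Delta(S\times X)$, let $m_S$ be its marginal on states, and define $m\otimes Q\in\Delta(Z)$ by $(m\otimes Q)(s,x,s')=m(s,x)Q(s'\mid s,x)$. The weighted Kullback-Leibler divergence and the set of best-fitting parameters are

$$K_Q(m,\theta)=\sum_{z\in Z}(m\otimes Q)(z)\ln\frac{Q(z)}{Q_\theta(z)},\qquad \Theta_Q(m)=\arg\min_{\theta\in\Theta}K_Q(m,\theta).$$

Terms with zero weight are omitted, and the value $+\infty$ is allowed.

**Definition 3.** A distribution $m\in\Delta(S\times X)$ is a *Berk-Nash equilibrium* if, for some belief $\mu$:

(i) (*optimality*) $J_\mu V_\mu(s,x)=V_\mu(s)$ whenever $m(s,x)>0$;

(ii) (*belief restriction*) $\mu\in\Delta(\Theta_Q(m))$;

(iii) (*stationarity*) $m_S(s')=\sum_{s,x}Q(s'\mid s,x)m(s,x)$ for every $s'$.

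It is convenient to measure fit without logarithms. For $p\in\Delta(Z)$, set

$$L_p(\theta)=\prod_{z\in Z}Q_\theta(z)^{p(z)},\qquad\text{with }0^0=1.$$

In a regular SMDP, $L_p:\Theta\to[0,1]$ is continuous. For $\theta\in\Theta^\circ$, the number $L_p(\theta)$ is positive and continuous in $p$. Since $K_Q(m,\cdot)$ equals $-\ln L_{m\otimes Q}$ plus a constant,

$$\Theta_Q(m)=\arg\max_{\theta\in\Theta}L_{m\otimes Q}(\theta).\tag{2}$$

Given a full-support prior $\mu_0$, define the belief

$$G_t(p)(d\theta)=\frac{L_p(\theta)^t\,\mu_0(d\theta)}{\int L_p^t\,d\mu_0}.$$

The denominator is positive because $\mu_0(\Theta^\circ)>0$. If $p$ is the empirical distribution of $t$ observed transitions, then $G_t(p)$ is the Bayesian posterior.

**Lemma 1.** *Consider a regular SMDP and a full-support prior. If $p_t\to m\otimes Q$ in $\Delta(Z)$ and $G_t(p_t)\to\mu$ along a sequence of integers $t\to\infty$, then $\mu\in\Delta(\Theta_Q(m))$.*

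*Proof.* See Appendix A.1.

The lemma is deterministic, so it applies to approximate equilibria as well as to data. This gives EP's Theorem 1.

**Theorem 1.** *Every regular SMDP has a Berk-Nash equilibrium.*

*Proof.* See Appendix A.2. The main theorem does not use this result.

### 3.3 Identification

Given $m$, call an action $x$ *uninformative at $s$* if $Q_\theta(\cdot\mid s,x)$ is the same for all $\theta\in\Theta_Q(m)$.

**Definition 4.** An SMDP is *weakly identified given $m$* if $x$ is uninformative at $s$ whenever $m(s,x)>0$. It is *identified given $m$* if every action is uninformative at every state.

## 4 Equilibrium foundation

### 4.1 Bayesian learning in SMDPs

Fix a regular SMDP and a full-support prior $\mu_0$. After a transition $z$, the agent revises her belief $\mu$ to

$$B(z,\mu)(d\theta)=Q_\theta(z)\,\mu(d\theta)/\bar Q_\mu(z).$$

If $\bar Q_\mu(z)=0$, set $B(z,\mu)=\mu$. This convention is harmless: such transitions have zero weight in her problem, and they almost surely never occur because $\mu_0(\Theta^\circ)>0$.

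Her value function $W$ is the unique bounded solution of

$$\begin{aligned}W(s,\mu)&=\max_{x\in X}H(s,x,\mu),\\ H(s,x,\mu)&=\sum_{s'}\bar Q_\mu(s'\mid s,x)\{\pi(s,x,s')+\delta W(s',B(s,x,s',\mu))\}.\end{aligned}\tag{3}$$

Call a maximizing action *Bayes-optimal at $(s,\mu)$*.

Both $W$ and $H$ are continuous in $\mu$, because the contraction defined by (3) preserves continuity. Indeed, $B(z,\cdot)$ is continuous wherever $\bar Q_\mu(z)>0$. At any other belief, the corresponding summand is a bounded factor times a factor tending to zero. It follows that Bayes-optimality is preserved under limits of beliefs.

A policy $f:S\times\Delta(\Theta)\to\Delta(X)$ is *optimal* if $f(\cdot\mid s,\mu)$ is always supported on actions that are Bayes-optimal at $(s,\mu)$. Together with $q_0$ and the true $Q$, a policy determines a probability distribution over histories. Along a history, define:

- $\mu_t$, the posterior at date $t$;
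- $\sigma_t(x\mid s)=f(x\mid s,\mu_t)$, the *intended behavior* at date $t$;
- $m_t$, the empirical distribution of $(s_\tau,x_\tau)$ over $0\le\tau<t$.

The main theorem combines EP's Theorem 2, which is cases (a) and (b), with their Theorem 3, which is case (c).

**Theorem 2.** *Consider a regular SMDP, a full-support prior, and an optimal policy. Let the SMDP be weakly identified given $m$, and let $m_t\to m$ on an event $E$ of positive probability. Then $m$ is a Berk-Nash equilibrium in each of the following cases:*

*(a) the SMDP is subjectively static;*

*(b) the SMDP is identified given $m$;*

*(c) $m_S(s)>0$ for every $s$, and $(\sigma_t)$ converges on $E$.*

*Proof.* See Appendix A.4.

The three cases have one property in common. Given $m$, call a belief $\mu\in\Delta(\Theta_Q(m))$ *settled* if, for every state $s$, some action is both Bayes-optimal at $(s,\mu)$ and uninformative at $s$.

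**Lemma 2.** *In a regular SMDP, if $\mu$ is settled given $m$, then for every state $s$,*

$$V_\mu(s)=W(s,\mu)=\min_{\nu\in\Delta(\Theta_Q(m))}W(s,\nu).$$

*Proof.* See Appendix A.3.

The theorem follows quickly from the two lemmas. Each pair in the support of $m$ is Bayes-optimal at some limiting belief, which is best-fitting by Lemma 1. Each of (a)–(c) makes these beliefs settled. By Lemma 2 they all have the same value function, and it is also the value function with the belief held fixed. They also agree about transitions on the support of $m$, so any one of them is an equilibrium belief.

In a footnote preceding their Theorem 3, EP leave open whether case (c) needs convergence of intended behavior. It does.

**Example.** Let $S=\{-1,+1\}$, $s_0=+1$, and $\delta=0$. The agent can rest ($R$) or try to change the state ($T$). In truth, $R$ always preserves the state and $T$ always changes it. Resting pays $2/5$. Trying pays $1$ if the state changes and $0$ otherwise.

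A model is a pair $\theta=(i,u)$, with $u\in[1/2,1]$ if $i=+1$ and $u\in[0,1/2]$ if $i=-1$. In either state $s$,

$$Q_\theta(+1\mid s,R)=u,\qquad Q_\theta(-i\mid s,T)=9/10.$$

This SMDP is regular. The prior gives probability $1/4$ to $i=+1$, and $u$ is uniform given $i$. The agent rests when indifferent, so play is deterministic.

*Beliefs and behavior.* Suppose she has rested $a$ times at $+1$ and $b$ times at $-1$. Put $n=a+b$ and

$$\rho=\frac{\int_{1/2}^1u^a(1-u)^b\,du}{\int_0^{1/2}u^a(1-u)^b\,du}.$$

A try from $+1$ multiplies the odds on $i=+1$ by $9$, and a try from $-1$ divides them by $9$. In the current state $s$, the odds on $i=s$ are therefore $\rho^s/3$. The perceived payoff from trying is $1/10+(4/5)\Pr(i=s)$, so she tries exactly when $\rho^s>9/5$. She never tries twice in a row, and hence $n\to\infty$.

*Frequencies.* The number $\rho$ is the odds that a Beta$(a+1,b+1)$ variable exceeds $1/2$. This variable has mean $a/n+O(1/n)$ and variance $O(1/n)$. Fix $\varepsilon>0$. By Chebyshev's inequality, for large $n$, $a/n\ge1/2+\varepsilon$ implies $\rho>9/5$, so the next rest cannot be at $+1$. Thus $\limsup a/n\le1/2$. The same argument applies to $b$, so $a/n\to1/2$.

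Now apply Lemma 1 separately to the two segments of $\Theta$. Conditional on either $i$, the posterior of $u$ converges to the point mass at $1/2$. A rest multiplies $\rho$ by the ratio of the two conditional predictive probabilities, and this ratio therefore tends to $1$. Between consecutive tries, $\rho$ must cross the interval $[5/9,9/5]$. The gaps between tries thus tend to infinity, and $m_t\to m$ with $m(+1,R)=m(-1,R)=1/2$.

*Equilibrium.* Both states have positive frequency. Moreover, $\Theta_Q(m)=\{(+1,1/2),(-1,1/2)\}$, so weak identification holds. Under any fixed belief, however, the perceived payoffs from trying in the two states add up to $1$. One of them exceeds $2/5$, so $m$ is not a Berk-Nash equilibrium.

### 4.2 Discussion

*Role of the three conditions.* Conditions (a)–(c) serve only to show that the limiting beliefs are settled. In the example they are not: whenever the agent is willing to rest in one state, she strictly prefers to try in the other.

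*Convergent beliefs.* Case (c) remains valid if convergence of $(\sigma_t)$ is replaced by convergence of $(\mu_t)$. The limiting beliefs in Appendix A.4 then coincide, and their common value is settled because every state has positive frequency.

## A Appendix

### A.1 Proof of Lemma 1

Let $p=m\otimes Q$ and fix $0<c<a<\max L_p$. The sets

$$C=\{L_p<c\},\qquad U=\Theta^\circ\cap\{L_p>a\}$$

are open. Since $\Theta^\circ$ is dense, $U$ is nonempty, so $\mu_0(U)>0$.

Let $r_t=\min\{p_t(z)/p(z):p(z)>0\}$. Then $r_t\to1$ and $p_t\ge r_tp$. Each $Q_\theta(z)$ lies in $[0,1]$, so lowering its exponent cannot lower the product. Hence, for all large $t$,

$$L_{p_t}\le (L_p)^{r_t}\le c^{r_t}\le a\quad\text{throughout }C,$$

and consequently

$$G_t(p_t)(C)\le\left(\int_U(L_{p_t}/a)^t\,d\mu_0\right)^{-1}.$$

On $U$ we have $L_{p_t}\to L_p>a$ pointwise, so the integral tends to infinity by Fatou's lemma. Since $C$ is open, $\mu(C)\le\liminf G_t(p_t)(C)=0$. Let $c\uparrow\max L_p$ and use (2). ∎

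### A.2 Proof of Theorem 1

Let $\mu_0$ be carried by a countable dense subset of $\Theta^\circ$, with positive weight on each point. This prior has full support, and $p\mapsto G_t(p)$ is continuous by dominated convergence. Put $A_\mu=J_\mu V_\mu$, which is continuous in $\mu$. For each integer $t\ge1$, the formula

$$\Phi_t(m)(s,x)=\Big(\sum_{\tilde s,\tilde x}Q(s\mid\tilde s,\tilde x)\,m(\tilde s,\tilde x)\Big)\frac{e^{tA_\mu(s,x)}}{\sum_y e^{tA_\mu(s,y)}},\qquad\mu=G_t(m\otimes Q),$$

defines a continuous map of $\Delta(S\times X)$ into itself. By Brouwer's theorem it has a fixed point $m^t$. Let $\mu^t=G_t(m^t\otimes Q)$ and pass to a subsequence with $(m^t,\mu^t)\to(m,\mu)$.

Summing over $x$ shows that each $m^t$, and hence $m$, satisfies (iii). Lemma 1 gives (ii). Finally, if $A_\mu(s,x)<A_\mu(s,y)$ for some $y$, then

$$m^t(s,x)\le e^{t(A_{\mu^t}(s,x)-A_{\mu^t}(s,y))}\to0.$$

This gives (i). ∎

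### A.3 Proof of Lemma 2

Write $D=\Delta(\Theta_Q(m))$ and $W_\nu=W(\cdot,\nu)$. Updating maps $D$ into itself. An uninformative action leaves every belief in $D$ unchanged, and all these beliefs predict the same transitions for it. Therefore

$$H(s,x,\nu)=J_\mu W_\nu(s,x)\quad\text{if }\mu,\nu\in D\text{ and }x\text{ is uninformative at }s.\tag{4}$$

Let $\mu$ be settled. For each $s$, choose $x_s$ that is uninformative at $s$ and Bayes-optimal at $(s,\mu)$. Take $\nu\in D$ and put $d=W_\nu-W_\mu$. By (4),

$$d(s)\ge H(s,x_s,\nu)-H(s,x_s,\mu)=\delta\sum_{s'}\bar Q_\mu(s'\mid s,x_s)\,d(s')\ge\delta\min d.$$

Thus $\min d\ge\delta\min d$, and so $d\ge0$. This proves the second equality of the lemma.

In particular, $W_\nu\ge W_\mu$ for every posterior $\nu$ of $\mu$. By (3),

$$W_\mu(s)\ge H(s,x,\mu)\ge J_\mu W_\mu(s,x)\quad\text{for all }s,x,$$

with equality throughout at $x=x_s$. So $W_\mu$ solves the Bellman equation of MDP($\bar Q_\mu$), and $W_\mu=V_\mu$. ∎

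### A.4 Proof of Theorem 2

*Step 1: Frequencies.* Time averages of uniformly bounded martingale differences converge to zero almost surely, by the inequality of Azuma (1967) and the Borel–Cantelli lemma. For each $(s,x,s')$, apply this to the two sequences

$$\mathbf 1_{\{s_\tau=s,\,x_\tau=x\}}\big(\mathbf 1_{\{s_{\tau+1}=s'\}}-Q(s'\mid s,x)\big),\qquad \mathbf 1_{\{s_\tau=s\}}\big(\mathbf 1_{\{x_\tau=x\}}-\sigma_\tau(x\mid s)\big).$$

Also, almost surely, every transition lies in $Z$ and every $x_t$ is Bayes-optimal at $(s_t,\mu_t)$. Fix a history in $E$ with all these properties.

Let $p_t$ be the empirical distribution of the first $t$ transitions. The first sequence gives $p_t\to m\otimes Q$. The marginals of $p_t$ on the current state and on the next state differ by at most $1/t$ in each coordinate, so $m$ satisfies (iii). Since $\mu_t=G_t(p_t)$, Lemma 1 places every limit point of $(\mu_t)$ in $D=\Delta(\Theta_Q(m))$. In case (c), the second sequence gives

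$$m(s,x)=m_S(s)\lim_t\sigma_t(x\mid s).\tag{5}$$

*Step 2: Settled beliefs.* Let $m(s,x)>0$. The pair $(s,x)$ occurs at infinitely many dates. By compactness, $(\mu_t)$ has a limit point $\mu_{s,x}\in D$ along those dates. The action $x$ is Bayes-optimal at $(s,\mu_{s,x})$ by continuity, and it is uninformative at $s$ by weak identification. The belief $\mu_{s,x}$ is settled in each case:

(a) Neither $H$ nor any $Q_\theta$ depends on the current state, so the same action $x$ serves at every state.

(b) Every action is uninformative at every state.

(c) Given a state $\tilde s$, choose $\tilde x$ with $m(\tilde s,\tilde x)>0$. It is uninformative at $\tilde s$. By (5), $\sigma_t(\tilde x\mid\tilde s)>0$ for all large $t$. So $\tilde x$ is Bayes-optimal at $(\tilde s,\mu_t)$ for all large $t$, and hence at $(\tilde s,\mu_{s,x})$.

*Step 3: One belief suffices.* Let $\mu$ be any one of the beliefs found in Step 2. It satisfies (ii). The minimum in Lemma 2 is the same for all settled beliefs, so $W_{\mu_{s,x}}=V_\mu$ whenever $m(s,x)>0$. For every such pair, Bayes-optimality and (4) give

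$$V_\mu(s)=W(s,\mu_{s,x})=H(s,x,\mu_{s,x})=J_\mu V_\mu(s,x).$$

This is (i). ∎
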